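# Statistical Inference for Low-Rank Tensors under Unknown Noise Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for linear functionals of a low-rank tensor are usually built for independent noise. We determine their optimal length when the noise is Gaussian and its covariance is known only to lie within $\delta$ of the identity in operator norm. For a tensor of order $d\ge2$, side length $p$ and signal strength $\lambda\gtrsim\sqrt p$, and for every loading tensor $A$, the minimax length over signals in generic position is of order
$$
\frac{\|A\|_{\mathrm F}}{p^{(d-1)/2}}\,\min\Big\{1+\frac{\delta p}{\lambda},\ \frac{\lambda}{\sqrt p}\Big\}.
$$
Thus, above the estimation threshold, the length available under white noise is attainable exactly when $\lambda\gtrsim\delta p$. When $\lambda\lesssim\sqrt\delta\,p^{3/4}$, no prespecified functional admits an interval shorter in order than the trivial one, even where the whole tensor can be estimated consistently. We also identify the role of incoherence. Under white noise, least squares does not need it once $\lambda\gg p^{2/3}$. Under summable correlations, entrywise inference at the white-noise rate requires coherence at most of order $\lambda/(\delta p)$, whatever the method.

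## 1 Introduction

A common goal in tensor data analysis is to attach an error bar to $\langle T,A\rangle$, where $T$ is a low-rank signal observed as $Y=T+Z$ and $A$ is a given loading tensor. Single entries, subgroup totals and predicted scores all have this form.

For third-order tensors with i.i.d. noise, Xu, Chen and Han [1] prove asymptotic normality in two regimes, each with an alignment condition. General loadings require $\lambda\gtrsim p$. Low-rank loadings require only $\lambda\gtrsim p^{3/4}$, up to a logarithm, together with incoherence at level $p^{-1/4}$. Both the threshold $p$ and the incoherence condition serve to control a remainder of relative size $p/\lambda$. The lower bound in [1] does not show that either is needed.

Whether they are needed turns out to depend on what is known about the noise. We consider three settings.

*Setting 1: White noise.* The entries of $Z$ are independent with a common variance.

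*Setting 2: Summable correlation.* Each entry may be correlated with others, and its absolute covariances have a bounded sum. This describes short-range dependence with an unknown neighborhood structure.

*Setting 3: Bounded correlation.* Only the eigenvalues of the covariance are controlled, as in approximate factor models.

A single observed tensor does not determine an unstructured covariance. This leads to the question:

- **How short can a confidence interval for a linear functional be when the noise correlation is unknown, and which signal strength and incoherence conditions are then unavoidable?**

### 1.1 Main results

Table 1 summarizes the answer for $\lambda\gg\sqrt p$. Lengths are measured in units of $s_*=p^{-(d-1)/2}\|A\|_{\mathrm F}$, the order of the white-noise standard error at a generic signal.

| Noise | Loading | Minimax length $/\,s_*$ | Length is $O(s_*)$ when |
|---|---|---|---|
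| White | every $A$ | $1$ | always |
| Summable correlation | an entry | $\min\{1+\delta\mu p/\lambda,\ \lambda/\sqrt p\}$ | $\mu\lesssim\lambda/(\delta p)$ |
| Bounded correlation | every $A$ | $\min\{1+\delta p/\lambda,\ \lambda/\sqrt p\}$ | $\lambda\gtrsim\delta p$ |

**Table 1.** Here $\mu$ bounds the row norms of one factor matrix. The second row assumes $\lambda\ge p^{2/3}$ and is sharp up to $(\log p)^{(d-2)/2}$. The other rows are sharp up to constants.

**Inference under white noise.** The terms of size $p/\lambda$ cancel in the bias of least squares. Asymptotic normality holds for aligned loadings of any rank, without incoherence, once $\lambda\gg p^{2/3}$ (Corollary 3.1). This exponent is sharp for that estimator (Proposition 3.1).

**Inference under unknown correlation.** For any fixed $\delta>0$, both thresholds of [1] become information-theoretic. In Setting 3, $\lambda\gtrsim p$ is necessary for every loading, even for incoherent signals (Theorem 3.2). In Setting 2, the critical coherence is $\lambda/p$, which equals $p^{-1/4}$ at $\lambda=p^{3/4}$ (Theorem 4.1). A valid interval incurs these lengths even when the noise is in fact white.

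**Method.** For a general loading, the least favorable perturbation of one factor depends on the other, hidden factors. The resulting mixture is not Gaussian. We represent it as a random rotation of a Gaussian matrix and bound the Jacobian of that rotation without any dependence on dimension (Lemma C.1).

### 1.2 Related work

The closest work is [1]. Xia, Zhang and Zhou [2] treat entries of rank-one tensors. Agterberg and Zhang [3] treat Tucker tensors with heteroskedastic noise, and Ma and Xia [4] treat tensor completion. These papers assume independent noise, and the lower bounds in [1, 3, 4] are at the scale of the tangent-space standard error. Chernozhukov, Hansen, Liao and Zhu [5] prove slower rates for matrices when their spiked singular value and incoherence conditions fail. Our obstruction is present for well-separated, incoherent signals.

For matrices, correlated noise has a long history. The bounded eigenvalue condition is due to Chamberlain and Rothschild [6]. Bai [7] and Bai and Ng [8] prove normality of principal components under summability conditions, and Agterberg, Lubberts and Priebe [9] allow dependence within rows. These works give sufficient conditions for particular estimators. We know of no previous minimax theory for linear functionals under unknown noise correlation, even for $d=2$.

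Several ingredients have precedents. That a Gaussian factor can be traded against the noise covariance is classical [10]; this is the case of a constant map in Lemma C.1. That lemma is a quantitative relative of the measure-preserving random rotations of Üstünel and Zakai [11]. The cancellation under white noise reflects Box's bias formula [12] and the vanishing mean curvature of the Tucker manifold [13]. We separate bias from fluctuation as in Koltchinskii and Xia [14], iterate the Poincaré inequality as in Adamczak and Wolff [15], and pass from testing to interval length as in Cai and Guo [16].

### 1.3 Organization

Section 2 fixes notation. Section 3 treats bounded correlation, with white noise as a special case. Section 4 treats summable correlation, and Section 5 discusses limitations. The appendices contain a proof sketch followed by the proofs.

## 2 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. For a matrix, $\|\cdot\|_{\rm row}$ is the largest absolute row sum and $\|\cdot\|_{2,\infty}$ is the largest Euclidean row norm. The mode-$j$ product is $\times_j$ and the mode-$j$ unfolding is $\operatorname{Mat}_j$. We put
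$$
\|Z\|_{\rm inj}=\sup_{|v_1|=\dots=|v_d|=1}\langle Z,v_1\otimes\cdots\otimes v_d\rangle .
$$

The order $d\ge2$, rank $r\ge1$, condition number bound $\kappa>1$ and level $\alpha\in(0,1/2)$ are fixed. So is a constant $M$, taken sufficiently large in terms of these. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(d,r,\kappa,\alpha,M)$. Throughout,
$$
p\ge C,\qquad \lambda\ge C\sqrt p,\qquad 0\le\delta\le1/2 .
$$

## 3 Inference under Bounded Correlation

### 3.1 Problem Setting

We observe
$$
Y=T+Z\in(\mathbb R^p)^{\otimes d},\qquad Z\sim N(0,\Sigma).
$$
The noise scale is normalized to one.

**Assumption 1 (Signal).** The signal belongs to the set $\Theta(\lambda)$ of tensors $T=G\times_1U_1\cdots\times_dU_d$ of Tucker rank $(r,\dots,r)$ whose unfoldings have all nonzero singular values in $[\lambda,\kappa\lambda]$. Each $U_j\in\mathbb R^{p\times r}$ has orthonormal columns.

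**Assumption 2 (Bounded correlation).** The covariance belongs to $\mathcal S_2(\delta)=\{\Sigma:\|\Sigma-I\|\le\delta\}$.

Fix $A\ne0$. Let $P_T$ be the orthogonal projection onto the tangent space of the Tucker manifold at $T$. Define
$$
s_A=|P_TA|,\qquad m_k=\max_{S\subseteq[d],\,|S|=k}\big|A\times_{j\notin S}U_j^\top\big|\quad(0\le k\le d).
$$
The quantity $s_A$ is the variance component of [1], and the $m_k$ are the norms in its alignment conditions. They satisfy $m_0\le s_A\le Cm_1$ and $m_0\le\dots\le m_d=|A|$.

The signals in *generic position* relative to $A$ are
$$
\Theta_A(\lambda)=\big\{T\in\Theta(\lambda):\ m_k\le Mp^{(k-d)/2}|A|\ \text{ for all }k\big\}.
$$
By Markov's inequality, independent Haar-distributed factors give such a signal with probability at least $1-2^dr^d/M^2$. On this class $s_A\lesssim s_*$, where $s_*=p^{-(d-1)/2}|A|$.

For a signal class $\Theta$ and a covariance class $\mathcal S$, let
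$$
\mathcal L(\Theta,\mathcal S)=\inf_{\rm CI}\ \sup_{T\in\Theta,\ \Sigma\in\mathcal S}\mathbb E_{T,\Sigma}\operatorname{length}({\rm CI}).
$$
The infimum is over intervals that contain $\langle T,A\rangle$ with probability at least $1-\alpha$ for every $(T,\Sigma)\in\Theta\times\mathcal S$.

### 3.2 Asymptotic Normality of the Least Squares Estimator

Let $\widehat T$ minimize $|Y-T'|$ over tensors $T'$ of Tucker rank at most $(r,\dots,r)$. Put
$$
K=1+\delta p/\lambda,\qquad \rho=K+\sqrt\delta\,p^{1/4}.
$$

**Theorem 3.1 (Expansion for an arbitrary loading).** *Under Assumptions 1 and 2, with probability at least $1-e^{-c\lambda^2}$,*
$$
\langle\widehat T-T,A\rangle=\langle Z,P_TA\rangle+\beta+\Omega,
$$
*where $\beta$ is deterministic and*
$$
|\beta|\lesssim s_A\frac{\delta p}{\lambda}+m_0\frac{p^2}{\lambda^3},
$$
$$
\mathbb E|\Omega|\lesssim s_A\frac{\sqrt p}{\lambda}+m_1\frac K\lambda\Big(K+\frac{p^2}{\lambda^3}\Big)+\sum_{k=2}^dm_k\frac{\rho^k}{\lambda^{k-1}} .
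$$

Setting $\delta=0$ gives the following.

**Corollary 3.1 (White noise, without incoherence).** *Suppose $\Sigma=I$, $\lambda/p^{2/3}\to\infty$ and $\sum_{k\ge2}m_k\lambda^{1-k}=o(s_A)$. Then*
$$
\langle\widehat T-T,A\rangle/s_A\overset d\longrightarrow N(0,1).
$$

For $d=3$, the alignment requirement here follows from the hypotheses of either Corollary 4.1 or Corollary 4.2 of [1]. We impose no condition on the rank of $A$ or on the ratio $m_0/s_A$. The results of [1] concern a two-step power iteration and allow sub-Gaussian noise.

**Proposition 3.1 (Sharpness of the exponent $2/3$).** *If $r=1$, $|T|=\lambda$ and $\Sigma=I$, then*
$$
\beta=-\langle T,A\rangle\Big\{\binom d2\frac{(p-1)^2}{\lambda^4}+O\Big(\frac{p^3}{\lambda^6}\Big)\Big\}.
$$

For example, take $A=T/\lambda$. Then the conclusion of Corollary 3.1 fails whenever $\sqrt p\ll\lambda\lesssim p^{2/3}$.

### 3.3 Minimax Optimality of the Confidence Interval Length

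Our main result shows that no procedure can remove the term $s_A\delta p/\lambda$ in Theorem 3.1.

**Theorem 3.2 (Main Theorem: minimax length for every loading).** *For every $A\neq0$,*
$$
\mathcal L\big(\Theta_A(\lambda),\mathcal S_2(\delta)\big)\asymp s_*\min\Big\{1+\frac{\delta p}{\lambda},\ \frac{\lambda}{\sqrt p}\Big\}.
$$
*The lower bound holds already for the largest expected length at $\Sigma=I$. Moreover, every interval with coverage $1-\alpha$ on all of $\Theta(\lambda)\times\mathcal S_2(\delta)$ satisfies*
$$
\sup_{T\in\Theta_A(\lambda)}\mathbb E_{T,I}\operatorname{length}({\rm CI})\gtrsim s_*\Big(1+\frac{\delta p}{\lambda}\Big).\tag{1}
$$

When $\delta\gg p^{-1/2}$, there are three regimes.

1. If $\lambda\gtrsim\delta p$, the optimal length has the white-noise order $s_*$.
2. If $\sqrt\delta\,p^{3/4}\lesssim\lambda\lesssim\delta p$, it is larger by the factor $\delta p/\lambda$, and least squares remains rate optimal.
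3. If $\lambda\lesssim\sqrt\delta\,p^{3/4}$, it is of order $\lambda p^{-d/2}|A|$. This is the a priori range of the functional, so an interval that ignores the data is rate optimal.

In all three regimes $|\widehat T-T|=O_P(\sqrt p)$. Hence, when $\lambda\gg\sqrt p$, most functionals are estimated accurately for each fixed $\Sigma$. The difficulty is that the data cannot certify that a prespecified one is among them.

**Remark 1.** The lower bound uses only covariances under which the slices along one mode are i.i.d. Within a slice, the covariance differs from the identity by a matrix of rank at most two. The signals used satisfy $\|U_j\|_{2,\infty}\lesssim\sqrt{\log p/p}$ in every mode. Knowing all of this does not improve the rate.

## 4 Inference under Summable Correlation

### 4.1 Problem Setting

**Assumption 3 (Summable correlation).** The covariance belongs to $\mathcal S_1(\delta)=\{\Sigma:\|\Sigma-I\|_{\rm row}\le\delta\}$.

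By symmetry of $\Sigma$, we have $\mathcal S_1(\delta)\subseteq\mathcal S_2(\delta)$. We take the entrywise loading $A=e_1^{\otimes d}$, so that $s_*=p^{-(d-1)/2}$, and allow one mode to be coherent. For $\mu_0=M\sqrt{\log p/p}$ and $\mu_0\le\mu\le1$, define
$$
\Theta_{A,\mu}(\lambda)=\Big\{T\in\Theta_A(\lambda):\ \|U_1\|_{2,\infty}\le\mu,\ \ \max_{j\ge2}\|U_j\|_{2,\infty}\le\mu_0\Big\}.
$$

### 4.2 Necessity of the Incoherence Condition

**Theorem 4.1.** *Suppose $\lambda\ge p^{2/3}$. Then*
$$
\min\Big\{1+\frac{\delta\mu p}{\lambda},\frac\lambda{\sqrt p}\Big\}
\lesssim\frac{\mathcal L\big(\Theta_{A,\mu}(\lambda),\mathcal S_1(\delta)\big)}{s_*}
\lesssim\min\Big\{1+\frac{\delta\mu p}{\lambda}(\log p)^{(d-2)/2},\frac\lambda{\sqrt p}\Big\}.
$$

For fixed $\delta>0$ and $\lambda=p^{3/4}$, the critical coherence is $p^{-1/4}$, up to the logarithm. This is the entrywise level in [1].

**Remark 2.** The underlying condition in [1] involves only the rows of the factor matrices indexed by the target entry. Here those rows have norm $O(p^{-1/2})$. The loss comes from large rows elsewhere, whose noise may be correlated with the noise in the target slice.

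## 5 Discussion

Incoherence plays a different role in each setting. Under white noise it is unnecessary for $\lambda\gg p^{2/3}$. Under summable correlation it determines the rate. Under bounded correlation it gives no protection, even at the level of random factors.

Our results assume Gaussian noise, equal dimensions, fixed equal ranks and a bounded condition number. The lower bounds apply to all procedures. The upper bounds use global least squares, for which we make no computational claim when $d\ge3$. The logarithmic gap in Theorem 4.1 remains open, as do its upper bound for $\lambda<p^{2/3}$ and its extension to several coherent modes.

## Appendix A. Proof Sketch of the Main Theorems

**Upper bounds.** In local coordinates, least squares is a smooth function of $Z$. The Hessian of each coordinate has rank $O(p)$ and operator norm $O(1/\lambda)$. Changing the covariance by $\delta$ therefore changes its mean by $O(\delta p/\lambda)$. At $\Sigma=I$, reflection symmetry and a Taylor expansion control the mean.

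**Lower bounds.** We give the last factor a Gaussian prior and move the first factor in the direction that increases $\langle T,A\rangle$. A displacement of size $\delta p/\lambda^2$ can be offset by a covariance perturbation of size $\delta$. Although both perturbations depend on the hidden factor, the law of $Y$ is almost unchanged.

## Appendix B. Proofs for Section 3.2

We use three standard facts about $Z\sim N(0,\Sigma)$ with $\Sigma\in\mathcal S_2(\delta)$. A net argument and Gaussian concentration give
$$
\mathbb P(\|Z\|_{\rm inj}>C\sqrt p+s)\le e^{-s^2/3}.
$$
For smooth $f$ with bounded first and second derivatives, the Gaussian Poincaré inequality and interpolation along $I+s(\Sigma-I)$ give
$$
\operatorname{Var}_\Sigma f\le\tfrac32\,\mathbb E_\Sigma|\nabla f|^2,\qquad
|\mathbb E_\Sigma f-\mathbb E_If|\le\frac\delta2\sup_{\Sigma'\in\mathcal S_2(\delta)}\mathbb E_{\Sigma'}\|\nabla^2f\|_* .\tag{2}
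$$
We also use $|\langle Z,B\rangle|\le C\|Z\|_{\rm inj}|B|$ for tensors $B$ of bounded Tucker rank.

### B.1 Proof of Theorem 3.1

**Step 1: Local coordinates.** Put
$$
\Gamma_j=\operatorname{Mat}_j(G)\operatorname{Mat}_j(G)^\top,\qquad V_j=\operatorname{Mat}_j(T)^\top U_j\Gamma_j^{-1/2}.
$$
The columns of $V_j$ are orthonormal. Let $\theta=(\theta_0,\dots,\theta_d)$, where $\theta_0\in(\mathbb R^r)^{\otimes d}$ and, for $j\ge1$, $\theta_j\in\mathbb R^{p\times r}$ satisfies $U_j^\top\theta_j=0$. This parameter space has dimension at most $Cp$. Define
$$
\phi(\theta)=(G+\theta_0)\times_{j=1}^d\big(U_j+\theta_j\Gamma_j^{-1/2}\big)-T .
$$
The map $\phi$ is affine in each block. Its derivative $J=\phi'(0)$ is
$$
J\theta=\theta_0\times_{j=1}^dU_j+\sum_{j=1}^d\operatorname{Mat}_j^{-1}(\theta_jV_j^\top).
$$
The summands are orthogonal, so $J$ is an isometry and $JJ^*=P_T$. For $|\theta|\le\lambda$, the tensor $\phi^{(k)}(\theta)[b_1,\dots,b_k]$ has bounded Tucker rank and norm at most $C\lambda^{1-k}\prod_i|b_i|$.

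Suppose $\|Z\|_{\rm inj}<c_0\lambda$ for a small constant $c_0$. The inequality $|\widehat T-T|^2\le2\langle Z,\widehat T-T\rangle$ gives $|\widehat T-T|\le C\|Z\|_{\rm inj}$. Every unfolding of $\widehat T\times_{j=1}^dU_j^\top$ then has $r$ singular values of size at least $\lambda/2$. Thus each mode-$j$ column space of $\widehat T$ is a graph over the span of $U_j$, and
$$
\widehat T-T=\phi(\theta)\quad\text{with}\quad|\theta|\le C\|Z\|_{\rm inj}.
$$

The loss $\ell(\theta)=\frac12|\phi(\theta)|^2-\langle Z,\phi(\theta)\rangle$ satisfies
$$
\|\ell''-I\|\le C(|\theta|+\|Z\|_{\rm inj})/\lambda,\qquad\|\ell'''\|\le C/\lambda .
$$
It is strongly convex on a ball of radius $c\lambda$. Hence $\theta=\theta(Z)$ is its unique critical point in that ball, and is smooth in $Z$.

**Step 2: Derivatives.** Differentiate $\ell'(\theta(Z))=0$ once and twice in a direction $z$. For a parameter vector $b$, with $\bar b=(\ell'')^{-1}b$, we obtain
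$$
\dot\theta=(\ell'')^{-1}\phi'(\theta)^*z,\qquad
\langle b,\ddot\theta\rangle=2\langle z,\phi''(\theta)[\bar b,\dot\theta]\rangle-\ell'''[\bar b,\dot\theta,\dot\theta].\tag{3}
$$
The last expression is a quadratic form in $z$ with operator norm at most $C|b|/\lambda$. It has rank at most $Cp$, since each term contains $\dot\theta$. Therefore
$$
\|\theta'(Z)-J^*\|\le C\|Z\|_{\rm inj}/\lambda,\qquad
\|\nabla^2\langle b,\theta(Z)\rangle\|_*\le C|b|\,p/\lambda .\tag{4}
$$

We also have
$$
\Big|\frac{d^k}{ds^k}\theta(sZ)\Big|\le C\|Z\|_{\rm inj}^k\,\lambda^{1-k}\qquad(|s|\le1,\ 1\le k\le6).\tag{5}
$$
Indeed, in the variables $\theta/\lambda$ and $s\|Z\|_{\rm inj}/\lambda$, the critical point equation has bounded derivatives of every order. Its Jacobian in the first variable has inverse of norm at most $2$. Repeated implicit differentiation gives (5).

Write $t=J^*Z$. By (3), the Taylor expansion of $\langle b,\theta(Z)\rangle$ at zero has linear term $\langle b,t\rangle$ and quadratic term
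$$
q_b(Z)=\langle Z-Jt,\phi''(0)[b,t]\rangle-\tfrac12\langle Jb,\phi''(0)[t,t]\rangle .\tag{6}
$$

**Step 3: Truncation.** Complete each $U_j$ to an orthonormal basis and use the resulting product coordinates. Obtain $\chi$ by convolving the indicator of $\{\|Z\|_{\rm inj}\le c_0\lambda/2\}$, in each coordinate, with a fixed smooth even density rescaled to $[-p^{-d/2},p^{-d/2}]$. Put $\vartheta=\chi\theta$, extended by zero.

The function $\vartheta$ is smooth, satisfies $|\vartheta|\le\lambda$, and agrees with $\theta$ on $\mathcal E=\{\|Z\|_{\rm inj}<c_0\lambda/4\}$. We have $\mathbb P(\mathcal E^c)\le e^{-c\lambda^2}$. Since $p\le\lambda^2$, the first two derivatives of $\vartheta$ are bounded everywhere by $\lambda^C$.

Consequently, $\mathcal E^c$ contributes at most $Ce^{-c'\lambda^2}$ to each expectation below when the coefficients have unit norm. This is absorbed in the stated bounds and will be omitted.

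**Step 4: Linear forms.** Equations (2) and (4) give
$$
\operatorname{Var}\langle b,\vartheta-t\rangle\le C|b|^2p/\lambda^2,\qquad
|\mathbb E_\Sigma\vartheta-\mathbb E_I\vartheta|\le C\delta p/\lambda .\tag{7}
$$
Both $\chi$ and the law of $Z$ are even, so odd Taylor terms have mean zero. By (5), for every $\Sigma\in\mathcal S_2(\delta)$,
$$
\mathbb E_\Sigma\langle b,\vartheta\rangle=\mathbb E_\Sigma q_b(Z)+O(|b|p^2/\lambda^3).\tag{8}
$$

At $\Sigma=I$, the first term of (6) has mean zero because $Z-Jt$ is independent of $t$. The second has mean zero because $\phi$ is affine in each block and the blocks of $t$ are independent. Hence $\mathbb E_Iq_b=0$.

The reflection $Z\mapsto Z\times_j(2U_jU_j^\top-I)$ preserves $\chi$ and the law $N(0,I)$. It changes the sign of $\vartheta_j$ and fixes the other blocks. Thus $\mathbb E_I\vartheta_j=0$ for $j\ge1$. We conclude that
$$
|\mathbb E\vartheta_j|\lesssim\frac{\delta p}\lambda\quad(j\ge1),\qquad
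|\mathbb E\vartheta_0|\lesssim\frac{\delta p}\lambda+\frac{p^2}{\lambda^3}.\tag{9}
$$

**Step 5: Multilinear forms.** Let $g$ be a multilinear form in $k$ distinct blocks among $\theta_1,\dots,\theta_d$, and let $|g|$ be the Frobenius norm of its coefficients. We claim that, uniformly over $\mathcal S_2(\delta)$,
$$
\|g(\vartheta)\|_{L^2}\le C\rho^k|g| .\tag{10}
$$
The case $k=0$ is trivial. For $k\geq 1$, apply the induction hypothesis to each partial derivative of $g$ and sum the squares. Since the parameter dimension is at most $Cp$, this gives
$$
\mathbb E|\nabla g(\vartheta)|^2\le C\rho^{2k-2}|g|^2,\qquad
\mathbb E\|\nabla^2g(\vartheta)\|_*\le C\sqrt p\,\rho^{k-2}|g| .
$$
The Hessian is zero when $k=1$.

Let $f=g\circ\vartheta$. By the chain rule, (2) and (4),
$$
\operatorname{Var}f\le C\rho^{2k-2}|g|^2,\qquad
\mathbb E\|\nabla^2f\|_*\le C\Big(\sqrt p\,\rho^{k-2}+\frac p\lambda\rho^{k-1}\Big)|g| .
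$$
Reflection in one of the $k$ modes gives $\mathbb E_If=0$. Since $\delta\sqrt p\le\rho^2$ and $\delta p/\lambda\le\rho$, (2) yields $|\mathbb E_\Sigma f|\le C\rho^k|g|$. This proves (10).

**Step 6: Conclusion.** On $\mathcal E$, the estimation error equals $\langle\phi(\vartheta),A\rangle$. Its linear part is $\langle J^*A,\vartheta\rangle$, and $\langle J^*A,t\rangle=\langle Z,P_TA\rangle$.

Set $\beta=\langle J^*A,\mathbb E\vartheta\rangle$. The vector $J^*A$ has norm $s_A$ and its core block has norm $m_0$, so (9) gives the bound on $\beta$. By (7), the rest of the linear part has $L^2$ norm at most $Cs_A\sqrt p/\lambda$.

The nonlinear terms are of two kinds:

- multilinear forms in $k\ge2$ factor blocks, with coefficient norm at most $Cm_k\lambda^{1-k}$;
- an entry of $\vartheta_0$ times a multilinear form in $k\ge1$ factor blocks, with coefficient norm at most $Cm_k\lambda^{-k}$.

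For $k\ge2$, use (10) and $|\vartheta_0|\le\lambda$. For $k=1$, (7) and (9) show that unit linear forms in a factor block have $L^2$ norm $O(K)$, while $\|\vartheta_0\|_{L^2}\lesssim K+p^2/\lambda^3$. The Cauchy–Schwarz inequality completes the proof. ∎

### B.2 Proof of Proposition 3.1

Write $T=\lambda u_1\otimes\cdots\otimes u_d$ and define
$$
n_k=\sum_{|S|=k}\Big\langle Z-\phi(\theta),\ \bigotimes_{j\in S}(\theta_j/\lambda)\otimes\bigotimes_{j\notin S}u_j\Big\rangle,
$$
with the factors in mode order. Stationarity in $\theta_0$ gives $\sum_kn_k=0$. Stationarity under a common rescaling of $\theta_1,\dots,\theta_d$ gives $\sum_kkn_k=0$. Since $n_0=t_0-\theta_0$,
$$
\theta_0=t_0-\sum_{k\ge2}(k-1)n_k .
$$

Let $Z_{jl}$ be the matrix obtained from $Z$ by projecting modes $j,l$ onto $u_j^\perp,u_l^\perp$ and contracting every other mode $i$ with $u_i$. By (6), the quadratic term of $\theta_j$ is $\lambda^{-1}(\sum_{l\ne j}Z_{jl}t_l-t_0t_j)$. Also,
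$$
n_2=\sum_{j<l}\Big\{\lambda^{-2}\theta_j^\top Z_{jl}\theta_l-(\lambda+\theta_0)\lambda^{-4}|\theta_j|^2|\theta_l|^2\Big\}.
$$
The blocks of $Z$ are independent, so the quartic part of each summand has mean
$$
\lambda^{-3}\,\mathbb E\big(|Z_{jl}t_l|^2+|Z_{jl}^\top t_j|^2-|t_j|^2|t_l|^2\big)=(p-1)^2/\lambda^3 .
$$
The quartic part of $n_3$ is multilinear in independent centered blocks and has mean zero. For $k\ge4$, $n_k$ has no quartic part.

The quadratic and odd terms of $\theta_0$ have mean zero, and (5) bounds the sixth-order remainder. Hence
$$
\mathbb E\vartheta_0=-\binom d2\frac{(p-1)^2}{\lambda^3}+O(p^3/\lambda^5).
$$
Finally, $\beta=\langle A,T/\lambda\rangle\,\mathbb E\vartheta_0$. ∎

## Appendix C. Proof of Theorem 3.2

### C.1 Upper bound

On $\Theta_A(\lambda)$ we have $|\langle T,A\rangle|\le C\lambda m_0\le Cs_*\lambda/\sqrt p$. A deterministic interval therefore attains the second term of the minimum.

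Suppose now that $K\le\lambda/\sqrt p$. Then $\sqrt\delta\,p^{3/4}\le\lambda$, and so
$$
\frac{\rho\sqrt p}\lambda\le2,\qquad
\frac{\rho^2\sqrt p}\lambda\le\frac{2K^2\sqrt p}\lambda+\frac{2\delta p}\lambda\le4K .
$$
For $k\ge2$ it follows that
$$
m_k\frac{\rho^k}{\lambda^{k-1}}\le Ms_*\frac{\rho^2\sqrt p}{\lambda}\Big(\frac{\rho\sqrt p}\lambda\Big)^{k-2}\lesssim s_*K .
$$
The other terms in Theorem 3.1 are also $O(s_*K)$ in $L^1$. By Markov's inequality, $\langle\widehat T,A\rangle\pm Cs_*K$ has the required coverage.

### C.2 A random rotation lemma

**Lemma C.1.** *Let $w:\mathbb R^p\to\mathbb R^n$ be smooth with $|w(x)|=1$. Suppose that $\langle w(x),w_0\rangle>0$ for a fixed unit vector $w_0$, and that the Jacobian matrix of $w$ has Frobenius norm at most $\varepsilon\le1/2$ everywhere.*

*Draw $x\sim N(0,I_p)$. Given $x$, let $N\in\mathbb R^{n\times p}$ have independent $N(0,I-w(x)w(x)^\top)$ columns. Then the law of $w(x)x^\top+N$ is within total variation distance $2\varepsilon$ of that of a standard Gaussian matrix.*

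*Proof.* Let $R(x)$ be the rotation in the plane of $w_0$ and $w(x)$ that takes $w_0$ to $w(x)$. It is smooth in $x$. Define
$$
\Psi(W)=R(W^\top w_0)\,W,\qquad W\in\mathbb R^{n\times p}.
$$
Let $W$ have the standard Gaussian law $\gamma$ and put $x=W^\top w_0$. Then $(I-w_0w_0^\top)W$ is independent of $x$, so $\Psi(W)$ has the law described in the lemma.

The map $\Psi$ preserves the Frobenius norm. It is also onto. Indeed, given $W'$, Brouwer's theorem supplies a solution of $x=W'^\top w(x)$, and then $\Psi(R(x)^\top W')=W'$. The area formula therefore gives, for every Borel set $E$,
$$
\mathbb E\big[\mathbf 1_E(\Psi(W))\,|\det\Psi'(W)|\big]=\int_E\#\Psi^{-1}(y)\,\gamma(dy)\ge\gamma(E).
$$
Thus the total variation distance is at most $\mathbb E|\det\Psi'(W)-1|$.

To compute the determinant, write
$$
\Psi'(W)[\dot W]=R\big(\dot W+Q[\dot x]W\big),\qquad \dot x=\dot W^\top w_0,
$$
where $Q[\dot x]=R^\top R'[\dot x]$ is skew-symmetric. Put $L=R^\top w'(x)$, so that $Q[\dot x]w_0=L\dot x$. The identity $\det(I+EF)=\det(I+FE)$ gives
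$$
\det\Psi'(W)=\det(I_p-W^\top L).
$$
The matrix $L$ depends only on $x$ and satisfies $L^\top w_0=0$. Its nonzero singular values $l_i$ satisfy $\sum_il_i^2\le\varepsilon^2$. By the singular value decomposition, given $x$ the determinant has the law of
$$
\det\big(I-\Xi\operatorname{diag}(l_i)\big)=\sum_S(-1)^{|S|}\det(\Xi_{SS})\prod_{i\in S}l_i,
$$
where $\Xi$ is a square standard Gaussian matrix.

Distinct principal minors are orthogonal in $L^2$, as one sees by changing the sign of a row belonging to only one of them. Also, $\mathbb E\det(\Xi_{SS})^2=|S|!$. Hence
$$
\mathbb E\big[(\det\Psi'-1)^2\mid x\big]=\sum_{k\ge1}k!\sum_{|S|=k}\prod_{i\in S}l_i^2\le\sum_{k\ge1}\varepsilon^{2k}\le4\varepsilon^2 .\qquad∎
$$

### C.3 Lower bound

Fix $\eta=(1-2\alpha)/12$ and put $\tau=\sqrt\kappa\,\lambda/\sqrt p\ge1$. We identify tensors with $n\times p$ matrices, where $n=p^{d-1}$ and the columns are the slices along the last mode.

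**Step 1: A generic signal.** Draw $x\sim N(0,I_p)$ and put $u_{1d}=x/|x|$. For all other $(i,j)\in[r]\times[d]$, draw independent uniform unit vectors $u_{ij}$. Define
$$
T^\circ=\sqrt\kappa\,\lambda\sum_{i=2}^ru_{i1}\otimes\cdots\otimes u_{id},\qquad u=u_{11},\qquad v=u_{12}\otimes\cdots\otimes u_{1,d-1},
$$
where $v=1$ if $d=2$. Put
$$
w_0=u\otimes v,\qquad\widetilde B=\big((I-uu^\top)\otimes vv^\top\big)A,\qquad B=\widetilde B/|\widetilde B| .
$$
With probability at least $1-\eta$, the following conditions hold.

- **(G1)** We have $\big||x|/\sqrt p-1\big|\le p^{-1/4}$. All $u_{ij}$ have sup norm at most $C\sqrt{\log p/p}$, and $|\langle u_{ij},u_{i'j}\rangle|\le p^{-1/4}$ for $i\ne i'$.
- **(G2)** Contracting $A$ in any $k$ modes, each with one of the vectors $u_{ij}$ of that mode, gives a tensor of norm at most $Cp^{-k/2}|A|$.
- **(G3)** We have $|\widetilde B|\ge c\sqrt p\,s_*$ and $c\le|Bx|\le C$.

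Here the constants do not depend on $M$. Condition (G1) follows from concentration and (G2) from Markov's inequality.

For (G3), let $F$ be a fixed matrix and $g$ a standard Gaussian vector. The bound $\mathbb Ee^{-s|Fg|^2}\le(1+2s|F|^2)^{-1/2}$ gives $\mathbb P(|Fg|\le a|F|)\le\sqrt e\,a$. Applying this successively in modes $2,\dots,d-1$ gives $|(I\otimes v^\top)A|\ge c\sqrt p\,s_*$. Removing the direction $u$ subtracts $|w_0^\top A|^2\le Cs_*^2$ from the squared norm. The bounds on $|Bx|$ follow from the same small-ball estimate and Markov's inequality.

By Fubini's theorem, fix all vectors other than $x$ so that (G1)–(G3) hold with probability at least $1-\eta$ over $x$.

**Step 2: Two nearly identical data distributions.** For a small constant $c_1$, put
$$
\varepsilon=c_1\min\{\delta/\tau,\ \tau/\sqrt p\},\qquad
w(x)=\frac{w_0+\varepsilon Bx}{\omega},\qquad\omega=\sqrt{1+\varepsilon^2|Bx|^2}.\tag{11}
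$$
Since $Bx\perp w_0$, this is a unit vector. The derivative of $y\mapsto y/|y|$ has operator norm at most one for $|y|\ge1$. Hence $|w'(x)|\le\varepsilon|B|=\varepsilon$, and Lemma C.1 applies.

Let $N$ be as in that lemma, let $z\sim N(0,I_p)$ be independent, and put $\Lambda=I+(\tau-1)w_0w_0^\top$. Under $\mathbb P_1$, set
$$
Y=T^\circ+\Lambda\big(w(x)x^\top+N\big)+w_0z^\top .
$$
Define $\mathbb P_0$ in the same way with $\varepsilon=0$. By the lemma, the two laws of $Y$ are within total variation distance $2\varepsilon\le\eta$.

Given $x$, the observation is Gaussian with mean and column covariance
$$
T=T^\circ+hx^\top,\qquad\Sigma_0=I+\tau^2w_0w_0^\top-hh^\top,\qquad h=\frac{\tau w_0+\varepsilon Bx}{\omega},\tag{12}
$$
and its columns are independent. Under $\mathbb P_0$ we have $\Sigma_0=I$.

**Step 3: Membership in the parameter class.** Assume (G1)–(G3). Then $|h|\le\tau$ and $|h-\tau w_0|\le C(\varepsilon+\tau\varepsilon^2)$. For small $c_1$,
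$$
\|\Sigma_0-I\|\le C(\tau\varepsilon+\tau^2\varepsilon^2)\le\delta .
$$

Write $Bx=y\otimes v$, where $y\perp u$. Then
$$
hx^\top=\frac{\tau|x|}{\omega}\Big(u+\frac\varepsilon\tau y\Big)\otimes v\otimes u_{1d},\qquad\Big|\frac\varepsilon\tau y\Big|\le p^{-1/2}.
$$
Thus $T$ is a sum of $r$ rank-one tensors with nearly orthonormal factors and weights close to $\sqrt\kappa\,\lambda$. It belongs to $\Theta(\lambda)$ for small $c_1$ and large $p$.

Contracting mode 1 with $\varepsilon y/\tau$ multiplies the Frobenius norm by at most $p^{-1/2}$. So (G2) survives the perturbation of $u$ with its constant doubled. Orthonormalizing the factors costs another bounded factor. Hence $T\in\Theta_A(\lambda)$ for large $M$, under either model.

**Step 4: Separation of the functional.** Consider the statistic
$$
\psi(Y)=\langle T^\circ,A\rangle+\langle Y-T^\circ,w_0w_0^\top A\rangle .
$$
Since $(Bx)^\top Ax=|\widetilde B|\,|Bx|^2$, equation (12) gives
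$$
\langle T,A\rangle-\psi(Y)=\frac\varepsilon\omega|\widetilde B|\,|Bx|^2-\langle Y-T,w_0w_0^\top A\rangle .
$$
On (G1)–(G3), the last term is conditionally centered Gaussian with standard deviation at most $Cs_*$. The first term vanishes under $\mathbb P_0$ and is at least $c\varepsilon\sqrt p\,s_*$ under $\mathbb P_1$.

Let $[a(Y),b(Y)]$ be a valid interval. For a large constant $C_2$, coverage implies
$$
\mathbb P_0\big(a\le\psi+C_2s_*\big)\ge1-\alpha-2\eta,
$$
$$
\mathbb P_1\big(b\ge\psi+c\varepsilon\sqrt p\,s_*-C_2s_*\big)\ge1-\alpha-2\eta .
$$
The second event depends only on the data, so its probability under $\mathbb P_0$ is at least $1-\alpha-3\eta$. Under $\mathbb P_0$, both events occur together with $T\in\Theta_A(\lambda)$ with probability at least $1-2\alpha-6\eta>0$. Therefore
$$
\sup_{T\in\Theta_A(\lambda)}\mathbb E_{T,I}(b-a)\ge c\,\varepsilon\sqrt p\,s_*-Cs_* .\tag{13}
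$$

**Step 5: Conclusion.** Fix an $x$ satisfying (G1)–(G3) and consider, under white noise,
$$
T_0=T^\circ+\tau w_0x^\top,\qquad T_1=T_0+\eta\,\frac{Bx\,x^\top}{|Bx|\,|x|}.
$$
Both belong to $\Theta_A(\lambda)$ by the argument of Step 3. Their laws are within total variation distance $\eta$, and
$$
\langle T_1-T_0,A\rangle=\eta|\widetilde B|\,|Bx|/|x|\ge cs_* .
$$
Under $T_0$, a valid interval contains both values with probability at least $1-2\alpha-\eta$. So the left side of (13) is also at least $cs_*$.

A convex combination of the two bounds gives $cs_*(1+\varepsilon\sqrt p)$. By (11),
$$
\varepsilon\sqrt p\asymp\min\{\delta p/\lambda,\ \lambda/\sqrt p\},
$$
which proves the minimax lower bound.

For (1), take $\varepsilon=c_1\delta/\tau$. Under $\mathbb P_1$ we now need only $T\in\Theta(\lambda)$. This still holds, since $|\varepsilon y/\tau|$ and $\omega-1$ are at most $Cc_1$. The rest of the proof is unchanged. ∎

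## Appendix D. Proof of Theorem 4.1

### D.1 Lower bound

Use the construction of Appendix C.3 with the following choices. Let $k=\lceil4/\mu^2\rceil\le p-1$, and let $u$ equal $k^{-1/2}$ on coordinates $2,\dots,k+1$ and zero elsewhere. Let $u_{12},\dots,u_{1,d-1}$ have all entries $p^{-1/2}$. Take
$$
\varepsilon=c_1\min\{\delta\mu/\tau,\ \tau/\sqrt p\}.
$$
With $a=e_1\otimes v$, we have $|\widetilde B|=\sqrt p\,s_*$ and $Bx=x_1a$. Conditions (G1)–(G3) hold as before, except that the sup norm of $u$ is now bounded by $\mu/2$. The rows of the perturbed first factor matrix have norm at most $\mu/2+C\sqrt{\log p/p}$, and its columns are orthonormal up to $o(1)$. For large $M$, the signals in Steps 3 and 5 therefore belong to $\Theta_{A,\mu}(\lambda)$.

It remains to check the covariance. By (12),
$$
\Sigma_0-I=\frac{\tau^2\varepsilon^2x_1^2\,w_0w_0^\top-\tau\varepsilon x_1(w_0a^\top+aw_0^\top)-\varepsilon^2x_1^2\,aa^\top}{\omega^2}.
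$$
The vectors $w_0$ and $a$ are constant on their disjoint supports, and hence
$$
\|w_0w_0^\top\|_{\rm row}=\|aa^\top\|_{\rm row}=1,\qquad\|w_0a^\top+aw_0^\top\|_{\rm row}=\sqrt k\le C/\mu .
$$
On (G3), this gives $\|\Sigma_0-I\|_{\rm row}\le C(\tau\varepsilon/\mu+\tau^2\varepsilon^2)\le\delta$. The full covariance is block diagonal with blocks $\Sigma_0$, so it lies in $\mathcal S_1(\delta)$. Steps 4 and 5 give the lower bound $cs_*(1+\varepsilon\sqrt p)$, as required.

### D.2 Upper bound

Put $K'=1+\delta\mu p(\log p)^{(d-2)/2}/\lambda$. The deterministic interval of Appendix C.1 handles $K'>\lambda/\sqrt p$, so assume $K'\le\lambda/\sqrt p$. Membership in $\Theta_A(\lambda)$ gives $|U_j^\top e_1|\le M/\sqrt p$ for every $j$.

We first show that
$$
\|\vartheta_l^\top e_1\|_{L^2}\lesssim K'\qquad(1\le l\le d).\tag{14}
$$
Fix a unit vector $\xi\in\mathbb R^r$. Let $b$ have block $b_l=(I-U_lU_l^\top)e_1\xi^\top$ and all other blocks zero. By (7), (8) and $\lambda\ge p^{2/3}$, it suffices to prove $|\mathbb Eq_b|\lesssim K'$.

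The terms of (6) that contain $t_0$ are quadratic forms of bounded rank and operator norm $O(1/\lambda)$. Their means are $O(1/\lambda)$. This covers the whole second term of (6), because products of two factor perturbations are orthogonal to the tangent space.

For the remaining terms, write $Z_j=\operatorname{Mat}_j(Z)$, so that $t_j=(I-U_jU_j^\top)Z_jV_j$. These terms equal
$$
\sum_{j\ne l}\operatorname{tr}\Big(\Gamma_j^{-1/2}F_jZ_j^\top(I-U_jU_j^\top)Z_jV_j\Big),\qquad F_j=U_j^\top\operatorname{Mat}_j(Jb).
$$
Replacing $I-U_jU_j^\top$ by $I$ changes the mean by $O(1/\lambda)$. Under Assumption 3,
$$
\mathbb EZ_j^\top Z_j=pI+Q_j,\qquad\|Q_j\|_{\rm row}\le\delta p .
$$
The term $pI$ contributes nothing. Indeed, the rows of $F_j$ are orthogonal to $U_l$ in mode $l$, so $F_jV_j=0$.

Each row of $F_j$ is the tensor product of $(I-U_lU_l^\top)e_1$, which has $\ell_1$ norm at most $1+M$, with a vector of length $p^{d-2}$ and Euclidean norm at most one. Its $\ell_1$ norm is therefore at most $Cp^{(d-2)/2}$. Every entry of $V_j$ is bounded by $\prod_{i\ne j}\|U_i\|_{2,\infty}\le\mu\mu_0^{d-2}$. Consequently,
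$$
\big|\operatorname{tr}(\Gamma_j^{-1/2}F_jQ_jV_j)\big|\lesssim\frac{\delta p}\lambda\,p^{(d-2)/2}\mu\mu_0^{d-2}\lesssim K',
$$
which proves (14).

Finally, on $\mathcal E$,
$$
\langle\widehat T,A\rangle=(G+\vartheta_0)\times_{j=1}^d\big(U_j^\top e_1+\Gamma_j^{-1/2}\vartheta_j^\top e_1\big)^\top .
$$
By (7), (9), (14) and Markov's inequality, with probability at least $1-\alpha$ the event $\mathcal E$ holds, $|\vartheta_0|\le C\sqrt p$, and $|\vartheta_j^\top e_1|\le CK'$ for all $j$. Each vector in the last display then has norm $O(p^{-1/2})$. Replacing the core and the factors one at a time gives
$$
|\langle\widehat T-T,A\rangle|\lesssim\sqrt p\;p^{-d/2}+K'p^{-(d-1)/2}\lesssim K's_* .
$$
Hence $\langle\widehat T,A\rangle\pm CK's_*$ is a valid interval. ∎
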